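\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Sharp Threshold for Eliminating Phantom Demand Response Without Verification in the Exponential--Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A demand response aggregator (DRA) pays a customer for a measured load reduction, which she can inflate after choosing her effort and seeing its result. We determine when the DRA needs to verify the true reduction, in the model with quadratic effort and falsification costs, Gaussian noise and exponential utility. Let $r$ be the risk aversion, $\beta$ the falsification cost coefficient and $\sigma^2$ the noise variance. Consider $T$ undiscounted events and arbitrary payment rules that never fine the customer. If $r\beta\sigma^2>1$, a quota with forfeiture obtains efficient effort and truthful reports in all events, with probability tending to one, and loses $(2+o(1))\sigma\sqrt{T/r}$ relative to the first best. Neither the rate nor the constant can be improved, even with perfect verification. If $r\beta\sigma^2\le1$, every contract without verification loses an amount at least proportional to $T$, and a Cournot-type bonus comes within a universal factor of the smallest long-run loss. For a single event without fines, we find the optimal profit in the limit of high stakes. For a single event with finite fines and several customers, we show that any correlation with another customer removes the threshold.
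\end{abstract}

\section{Introduction}
Incentive-based demand response (DR) programs pay customers for consuming less than a baseline. Since the baseline is computed from the customer's own load, she can raise it before an event and be paid for a reduction that never took place~\cite{chao,wang}. This is known as \emph{phantom demand response}.

Dobakhshari and Gupta~\cite{dg} modeled the problem as moral hazard followed by adverse selection. A customer chooses a hidden effort, learns the reduction that it produces, and then falsifies the measurement at a quadratic cost. They argued that a risk-neutral customer cannot be induced both to work efficiently and to report truthfully when fines are excluded and the demand response aggregator (DRA) keeps part of the profit. Their contract combines a bonus on the report with a share of the true profit. The share requires the DRA eventually to learn the true reduction, or a signal of it that cannot be falsified. This is often the information that a DRA lacks.

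In this paper, we ask when such verification is needed. We keep the order of moves, the quadratic costs and the ban on fines of~\cite{dg}, and take the noise to be Gaussian. We allow events to be repeated, which~\cite{dg} left open, and we let the customer be risk averse. Risk aversion is usually an additional cost of providing incentives. Here it can replace verification entirely. Effort is chosen before the uncertainty is resolved, so it insures the customer against missing a quota. Falsification is chosen afterwards, so she uses it only when she is about to miss.

Other work on baseline manipulation elicits the baseline from the customer and checks it by calling her at random~\cite{muthirayan,vuelvas}. Optimal DR contracts for a customer with exponential utility are derived in~\cite{aid}, where the contracted consumption cannot be falsified.

In economics, costly falsification goes back to Lacker and Weinberg~\cite{lacker}. Crocker and Slemrod~\cite{crocker} added hidden effort and showed that, for a risk-neutral agent paid on reports, incentives to work are also incentives to falsify; see also~\cite{beyer}. The standard treatments with exponential utility and Gaussian noise restrict the contract to be linear~\cite{feltham,goldman}, and risk and manipulation then appear as two costs that add up. Without falsification, Mirrlees~\cite{mirrlees} showed that rare and severe penalties approach the first best; see~\cite{hm,muller} for the exponential--Gaussian case. To our knowledge, it has not been determined when this conclusion survives an agent who can falsify her way past the penalty, or what unrestricted contracts achieve when it does not.

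The main contribution of this paper is to answer these questions for the above model. The answer depends on $\rho=r\beta\sigma^2$, the product of the risk aversion, the falsification cost coefficient and the noise variance.
\begin{itemize}
\item Over $T$ undiscounted events without fines, the smallest loss is asymptotic to $2\sigma\sqrt{T/r}$ if $\rho>1$, exactly as with perfect verification. If $\rho\le1$, it grows linearly in $T$ (Theorem~\ref{thm:main}).
\item For $\rho\le1$, the Cournot bonus of~\cite{dg}, rescaled and given a floor, is within a universal factor of the smallest long-run loss. Linear contracts are asymptotically optimal at low stakes. At high stakes, the risk term in their profit formula has the wrong sign (Theorem~\ref{thm:cournot}).
\item For one event without fines, a fixed payment for meeting a quota is asymptotically optimal at high stakes (Theorem~\ref{thm:single}).
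\item For one event with finite fines and several customers, the first best can be approached if and only if every customer has $\rho>1$ or has noise correlated with that of another customer (Theorem~\ref{thm:many}).
\end{itemize}

Several ingredients are borrowed. Our constructions adapt the tail penalty of~\cite{mirrlees} and use deferred pay as a bond~\cite{lazear}. The decomposition over events under exponential utility is as in~\cite{hm,fhm}. Approximate efficiency with unfalsified data is studied in~\cite{radner,chassang,frick}. That risk aversion can be used against gaming was shown in a multitask model by Ederer, Holden and Meyer~\cite{ederer}. The value $\rho=1$ is the breakdown point familiar from risk-sensitive control~\cite{whittle}. The key step in our impossibility result is that, for $\rho\le1$, the option to falsify makes the customer's risk-adjusted noise distribution log-concave under \emph{every} contract.

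Section~\ref{sec:problem} states the problem, and Section~\ref{sec:structure} describes the proposed contract. Section~\ref{sec:design} contains the results, which are discussed in Section~\ref{sec:illus}. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph*{Notation}
We write $y_+=\max\{y,0\}$, and $f\sim g$ if $f/g\to1$. The standard Gaussian law is denoted by $P$. For a law $Q$ with $dQ/dP=z>0$, the relative entropy and the relative Fisher information of $P$ with respect to $Q$ are
\[
D=\E_P[-\log z],\qquad J=\E_P\big[((\log z)')^2\big].
\]
We set $J=\infty$ if $z$ is not locally Lipschitz.

\section{Problem Statement}\label{sec:problem}
\subsection{Timeline}
The DRA contracts with one customer for $T$ events. Several customers are considered in Section~\ref{sec:ext}. In event $t$, the customer first chooses an effort $a_t\in\mathbb R$. She then privately observes the true reduction
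\[
x_t=a_t+e_t .
\]
Finally, she manipulates her base load so that the DRA measures a reduction $R_t\in\mathbb R$, which we call her report. The phantom reduction is $R_t-x_t$. After the last event, the DRA pays $B(R_1,\dots,R_T)$.

\begin{asum}
The variables $e_t$ are independent with law $\mathcal N(0,\sigma^2)$, where $\sigma>0$.
\end{asum}
\begin{asum}
The DRA knows the parameters and commits to $B$ in advance. There is no discounting. Once the contract is signed, the customer receives no information other than her own $x_t$.
\end{asum}

\subsection{Utility Functions}
The net income of the customer and the profit of the DRA are
\[
V=B-\sum_{t=1}^T\Big(\frac{a_t^2}{2}+\frac{\beta}{2}(R_t-x_t)^2\Big),\qquad \Pi=v\sum_{t=1}^Tx_t-B,
\]
where $\beta>0$, and $v>0$ is the value of a unit of true reduction. The DRA maximizes $\E[\Pi]$. The customer maximizes $\E[-e^{-rV}]$, where $r>0$, and obtains $V=0$ if she stays out. If effort were contractible, the DRA would buy $a_t=v$ and earn the \emph{first-best} profit $v^2/2$ per event. Throughout, we write
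\[
\gamma=\frac1\beta,\qquad \theta=r\sigma^2,\qquad \rho=\frac{\theta}{\gamma}=r\beta\sigma^2 .
\]

\subsection{Problem Formulation}
With exponential utility, past costs do not affect later choices. The customer's certainty equivalent $W_t$ of the payment net of future costs therefore depends only on $R_1,\dots,R_t$. It satisfies $W_T=B$ and
\begin{align}
U_t(x)&=\sup_R\Big\{W_t(R_1,\dots,R_{t-1},R)-\frac\beta2(R-x)^2\Big\},\label{eq:U}\\
C_t(a)&=-\frac1r\log\E\big[e^{-rU_t(a+e_t)}\big],\qquad
W_{t-1}=\sup_a\Big\{C_t(a)-\frac{a^2}{2}\Big\}.\label{eq:C}
\end{align}
A \emph{best response} is a measurable strategy that attains both suprema after every history. We admit every contract for which the $W_t$ are finite and measurable and a best response with finite expected payment exists. No continuity, monotonicity or concavity is imposed. The problem of the DRA is
\[
\mathcal P_1:\qquad L_T=\inf\Big\{\frac{Tv^2}{2}-\E[\Pi]\ :\ B\ge0,\ \text{the customer plays a best response}\Big\}.
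\]
The ban on fines, $B\ge0$, gives $W_t\ge0$ for all $t$, so participation is individually rational. We write $L_T^{\rm ver}$ for the same infimum under perfect verification, that is, when $B$ may also depend on $x_1,\dots,x_T$. Clearly $L_T^{\rm ver}\le L_T$.

We also use a problem with one event in which finite fines are allowed:
\[
\mathcal P_2:\qquad \ell=\inf\Big\{\frac{v^2}{2}-\E[\Pi]\ :\ T=1,\ \inf B>-\infty,\ W_0\ge0,\ \text{the customer plays a best response}\Big\}.
\]
For one event we drop the subscript $t$. The \emph{agency cost} of a contract that induces the effort $a$ is
\[
K=\E[B(R)]-C(a).
\]
It is the sum of the risk premium and the expected falsification cost. Adding a constant to $B$ changes neither $a$ nor $K$, so we may take $W_0=0$ in $\mathcal P_2$. Hence
\begin{equation}\label{eq:ell}
\ell=\inf\Big\{\frac{(a-v)^2}{2}+K\Big\},
\end{equation}
where the infimum is over contracts that are bounded below and their best responses.

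\section{Structure of the Proposed Contract}\label{sec:structure}
\subsection{Some Intuitive Contracts}
\begin{example}\label{ex:linear}
Let $T=1$ and $B(R)=w+sR$, with fines allowed. The customer chooses $a=s$ and $R=x+\gamma a$, and $K=(\gamma+\theta)a^2/2$. The best such contract earns
\begin{equation}\label{eq:linear}
\frac{v^2}{2(1+\gamma+\theta)} .
\end{equation}
Each unit of expected true reduction comes with $\gamma$ units of phantom reduction.
\end{example}

\begin{example}
Suppose that the customer is risk neutral and $B$ is nonlinear. Her first-order conditions read $a=\E[U'(x)]$ and $U'(x)=\beta(R-x)$. Thus $\E[R-x]=\gamma a$ again, whatever the shape of the contract. This is the obstruction found in~\cite{crocker}.
\end{example}

A risk-averse customer weights the states by her marginal utility when she chooses her effort. The DRA can therefore place the incentives in states that she fears but that rarely occur. The next lemma expresses the cost of a contract in terms of these weights.

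\begin{lem}\label{lem:tilt}
Let $T=1$, let $B$ be bounded below, and let $(a,R(\cdot))$ be a best response. Put $u=-e/\sigma$, which has law $P$, and define the risk-adjusted law $Q$ by
\[
\frac{dQ}{dP}(u)=z(u)=\exp\big(-r[U(a-\sigma u)-C(a)]\big).
\]
\begin{enumerate}[label=(\roman*)]
\item The mean of $Q$ is $m=r\sigma a$.
\item $rK=D+J/(2\rho)$ and $\E[(R-x)^2]=\sigma^2J/\rho^2$.
\item The density $q$ of $Q$ is such that $-\log q(u)-(1-\rho)u^2/2$ is convex.
\item If $B\ge0$, then $z\le e^{rC(a)}$.
\end{enumerate}
Under verification, (i), (iv) and the inequality $rK\ge D$ remain true.
\end{lem}
\begin{proof}See Appendix.\end{proof}

To obtain effort cheaply, the DRA must move the mean of $Q$ while keeping $D$ and $J$ small. A small bump far out in the tail does this. Part (iii) forbids such a bump when $\rho\le1$.

\subsection{Proposed Contract Structure}
We propose a \emph{quota with forfeiture}. The DRA announces quotas $\Gamma_1,\dots,\Gamma_T$ and a sum $F_T>0$, and pays
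\begin{equation}\label{eq:quota}
B=F_T\,\mathbf 1\{R_t\ge\Gamma_t\text{ for all }t\}.
\end{equation}
The amount $F_t$ at stake in event $t$ is the value to the customer of not having missed so far. It grows with the effort that she has already sunk, which lets the DRA lower the quota. The following lemma describes one event.

\begin{lem}\label{lem:step}
Let $\rho>1$. There is $c>0$ such that, for all large $F$, some quota $\Gamma(F)$ has the following properties under the contract $F\,\mathbf 1\{R\ge\Gamma(F)\}$. The unique optimal effort is $v$, and
\[
\Pr\big(x<\Gamma(F)\big)\le e^{-cF},\qquad k(F):=F-C(v)\sim\frac{\sigma v}{\sqrt{2rF}}\quad(F\to\infty).
\]
Under verification, the same holds for every $\rho$ with a contract $F\,\mathbf 1\{x\ge\Gamma(F)\}$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

\section{Design of the Contract}\label{sec:design}
\subsection{An Impossibility Result}
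\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $T=1$ and $\rho\le1$. If a contract is bounded below and induces the effort $a$, then
\[
K\ge\max\Big\{\frac{(\gamma-\theta)a^2}{2},\ \frac{c_0}{r}\log(1+r^2\sigma^2a^2)\Big\},\qquad
\E[(R-x)^2]\ge(\gamma-\theta)^2a^2 .
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

The logarithmic term keeps the bound on $K$ positive at the critical value $\rho=1$.

\subsection{Contract Design}
We can now state the main result.

\begin{thm}\label{thm:main}
Fix $v,r,\beta,\sigma>0$ and let $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For every $\rho$, we have $L_T\ge T\ell$ and $L_T/T\to\ell$. Moreover, $\ell>0$ if and only if $\rho\le1$.
\item If $\rho>1$, then
\[
L_T\sim2\sigma\sqrt{T/r}.
\]
This loss is attained asymptotically by contracts of the form~\eqref{eq:quota}. Under these contracts, with probability tending to one, $a_t=v$ and $R_t=x_t$ for all $t\le T$.
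\item For every $\rho$, we have $L_T^{\rm ver}\sim2\sigma\sqrt{T/r}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
The value of perfect verification to the DRA is $L_T-L_T^{\rm ver}$. It is $o(\sqrt T)$ if $r\beta\sigma^2>1$ and of order $T$ otherwise. Above the threshold, the leading term of the loss depends on neither $\beta$ nor $v$.
\end{remark}

\subsection{Example Contracts}
\subsubsection{Cournot bonus}
Below the threshold, the long-run loss per event is $\ell$. We estimate it with the bonus $R(\lambda-R)$ of~\cite{dg}. Let $\ell^{\rm C}$ be the infimum in $\mathcal P_2$ over the contracts
\begin{equation}\label{eq:cournot}
B(R)=\max\{w+bR(\lambda-R),\,-H\},\qquad b>0,\quad w,\lambda,H\in\mathbb R .
\end{equation}
The proof of Theorem~\ref{thm:main}(i) shows how to use such a bonus without fines, by crediting it to an account.

\begin{thm}\label{thm:cournot}
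Let $\rho\le1$.
\begin{enumerate}[label=(\roman*)]
\item $\ell\le\ell^{\rm C}\le c_1\ell$ for a universal constant $c_1$.
\item If $\rho<1$, then for every $v$,
\[
\frac{v^2}{2}\,\frac{\gamma-\theta}{1+\gamma-\theta}\ \le\ \ell\ \le\ \ell^{\rm C}\ \le\ \frac{v^2}{2}\,\frac{\gamma-\theta}{1+\gamma-\theta}+\frac1{2r}\log\frac1{1-\rho}.
\]
\item As $v\to0$ with the other parameters fixed,
\[
\ell\sim\ell^{\rm C}\sim\frac{v^2}{2}\,\frac{\gamma+\theta}{1+\gamma+\theta}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
Part (iii) shows that the linear-contract profit~\eqref{eq:linear} is asymptotically optimal at low stakes. Part (ii) shows that at high stakes the optimal profit is $v^2/(2(1+\gamma-\theta))-O(1)$. The risk term $\theta$ then lowers the cost of incentives by the same amount by which it raises that cost under a linear contract.
\end{remark}

\subsubsection{A single quota}
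The same effect is available with one event and no fines.

\begin{thm}\label{thm:single}
Let $T=1$ and $\chi=\max\{1,\theta\}+(\gamma-\theta)_+$. Every contract $B\ge0$ satisfies
\[
\E[\Pi]\le\frac{v^2}{2\chi}.
\]
As $v\to\infty$ with the other parameters fixed, there are contracts $F\,\mathbf 1\{R\ge\Gamma\}$ such that, for every best response,
\[
\E[\Pi]\sim\frac{v^2}{2\chi},\qquad \frac{\E[R-x]}{\E[x]}\to(\gamma-\theta)_+ .
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

\subsection{Extensions}\label{sec:ext}
Consider one event and $N$ customers with parameters $r_i,\beta_i>0$. Their noises are jointly Gaussian with mean zero and positive definite covariance $\Sigma$. Customer $i$ observes only $x_i$. She is paid $B_i(R_1,\dots,R_N)$, where $B_i$ is bounded below as in $\mathcal P_2$. The customers play a pure Bayesian Nash equilibrium selected by the DRA, and each must be willing to participate.

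\begin{thm}\label{thm:many}
In this setting, the supremum of the expected profit equals the first best $Nv^2/2$ if and only if every customer $i$ satisfies
\[
r_i\beta_i\Sigma_{ii}>1\qquad\text{or}\qquad\Sigma_{ij}\ne0\ \text{ for some }j\ne i.
\]
Along any sequence of contracts that approaches the first best, $a_i\to v$ and $\E[(R_i-x_i)^2]\to0$ for all $i$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

The contract for a correlated customer is flat unless a designated neighbor reports an extreme value. In that case she is fined and faces a steep price. Her own noise tells her when this is likely, and only then does she falsify by an appreciable amount.

\section{Illustration and Discussion}\label{sec:illus}
Table~\ref{tab} evaluates Example~\ref{ex:linear} and the high-stakes limit of Theorem~\ref{thm:single} for $\beta=1$. As $\theta$ rises to $1$, the linear contract gets worse while the quota gets better. At $\theta=1$, the quota earns three times as much. Beyond that point, the ban on fines forces the DRA to leave a rent in a single event. By Theorem~\ref{thm:main}, the loss per event then disappears with repetition.

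\begin{table}[h]
\centering
\caption{One event with $\beta=1$ and $v\to\infty$.}\label{tab}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Fraction of first-best profit}&\multicolumn{2}{c}{Phantom per unit of true reduction}\\
$\theta=r\sigma^2$&Linear&Quota&Linear&Quota\\\hline
$1/4$&$4/9$&$4/7$&$1$&$3/4$\\
$1/2$&$2/5$&$2/3$&$1$&$1/2$\\
$1$&$1/3$&$1$&$1$&$0$\\
$2$&$1/4$&$1/2$&$1$&$0$
\end{tabular}
\end{table}

The threshold compares two distances. To save a stake $F$, the customer will falsify by up to $\sqrt{2\gamma F}$. The loss of $F$ affects her choice of effort as long as its probability is not much below $e^{-rF}$, that is, for shocks of size up to about $\sqrt{2\theta F}$. If $\theta>\gamma$, she worries about shocks that are too large to be worth hiding, and she keeps a safety margin above the quota. The margin is produced by real effort, and it makes falsification unnecessary in almost every event.

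This also shows the limits of the results. Like the contract in~\cite{mirrlees}, ours depend on the customer's attitude to very unlikely events, and hence on exponential utility and Gaussian tails. The impossibility results assume that the DRA cannot send the customer a signal between her choice of effort and her report.

\section{Conclusion and Future Directions}\label{sec:concl}
In the exponential--Gaussian model with quadratic costs, a DRA that cannot fine its customer needs verification to approach the first-best profit per event if and only if $r\beta\sigma^2\le1$. Above this threshold, a quota with forfeiture matches the best verified contract to leading order in the loss. Below it, a Cournot bonus is optimal up to a universal factor.

The exact value of $\ell$ at intermediate stakes remains open. Other natural problems are to allow discounting, other utility functions and noise laws, and a falsification cost that the DRA does not know.

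\appendices
\section{}
We use one published result~\cite{be,ov,bl}. Suppose that $Q$ has a positive density $q$ and that $-\log q(u)-\kappa u^2/2$ is convex for some $\kappa>0$. Then the transportation and logarithmic Sobolev inequalities give
\begin{equation}\label{eq:lsi}
\frac\kappa2\,\mathcal W_2(P,Q)^2\le D\le\frac{J}{2\kappa}.
\end{equation}
Here $\mathcal W_2$ is the quadratic Wasserstein distance, which is at least the distance between the means.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
Since $U\ge\inf B$, the function $e^{-rU}$ is bounded and positive. Its Gaussian convolution is smooth, and differentiating the Gaussian density gives $C'(a)=\E_Q[u]/(r\sigma)$. The optimal effort satisfies $C'(a)=a$, which proves (i). Part (iv) follows from $U\ge0$. By the definition of $z$,
\[
D=r\big(\E[U(x)]-C(a)\big).
\]
The payment equals $U(x)+\beta(R-x)^2/2$, so
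\[
rK=D+\frac{r\beta}{2}\E[(R-x)^2].
\]
Nothing so far changes if $B$ also depends on $x$.

Without verification, $U(x)+\beta x^2/2$ is a supremum of affine functions by~\eqref{eq:U}. It is therefore convex, with subgradient $\beta R(x)$ at $x$. Since $-\log q(u)=u^2/2+rU(a-\sigma u)+\text{const}$, this proves (iii). It also shows that $U$ is locally Lipschitz with $U'(x)=\beta(R(x)-x)$ almost everywhere. Hence $(\log z)'=\rho(R-x)/\sigma$, and (ii) follows.
\end{proof}

The following lemma bounds how far the mean of $Q$ can move when $D$ is small.

\begin{lem}\label{lem:mean}
Let $Q$ have $dQ/dP=z>0$, finite mean $m$ and $D<\infty$. Let $A>1$.
\begin{enumerate}[label=(\roman*)]
\item If $z\le e^{n^2/2}$ for some $n>0$, then
\[
|m|\le A\sqrt{2D}+\frac{A}{A-1}(n+1)D+e^{-n}.
\]
\item If $Q$ is log-concave, then $|m|\le c_2e^D$ for a universal $c_2$. If moreover $D\le1$, then
\[
|m|\le A\min\{\sqrt{2D},\sqrt J\}+c_AD^{3/4},
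\]
where $c_A$ depends only on $A$.
\end{enumerate}
\end{lem}
\begin{proof}
Expectations are under $P$ unless indicated. Let $\psi(z)=z-1-\log z$, so that $D=\E[\psi(z)]$, and let $\bar z=\min\{z,A\}$. Then
\[
m=\E[u(\bar z-1)]+\E[u(z-A)_+].
\]
Since $\psi''\ge A^{-2}$ on $(0,A]$, we have $(\bar z-1)^2\le2A^2\psi(\bar z)\le2A^2\psi(z)$. The first term is therefore at most $A\sqrt{2D}$ in absolute value. If $J<\infty$, Gaussian integration by parts shows that this term equals $\E[\bar z']$, and $|\bar z'|\le A|(\log z)'|$. Also, the tangent to $\psi$ at $A$ gives $\psi(z)\ge(1-1/A)(z-A)_+$. Thus
\begin{equation}\label{eq:split}
|m|\le A\min\{\sqrt{2D},\sqrt J\}+\E[|u|(z-A)_+],\qquad \E[(z-A)_+]\le\frac{AD}{A-1}.
\end{equation}

For (i), split $\E[|u|(z-A)_+]$ at $|u|=n+1$. The inner part is at most $(n+1)AD/(A-1)$. The outer part is at most $e^{n^2/2}\sqrt{2/\pi}\,e^{-(n+1)^2/2}\le e^{-n}$.

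For (ii), let $X$ have law $Q$ and density $q$, and put $\mu=(\E X^4)^{1/4}\ge|m|$. Fix $u$ and let $d=3/q(u)$. We have $q(u\pm d)\le q(u)/e$. Otherwise, log-concavity would give an interval of length $d$ a mass of at least $3/e>1$. By concavity of $\log q$, it follows that $q(y)\le q(u)e^{-|y-u|/d}$ for $|y-u|\ge d$. Hence
\[
\E(X-u)^4\le d^4+48\,q(u)\,d^5=145\,d^4 .
\]
The triangle inequality in $L^4$ now gives $\big|\mu-|u|\big|\le11/q(u)$. Take logarithms and average over $u$ with law $P$:
\[
\log\mu+\E\log\Big|1-\frac{|u|}{\mu}\Big|\le\log11+D+\frac12\log(2\pi e).
\]
For every $\mu>0$, the density of $|u|/\mu$ is at most $1$ on $[1/2,\infty)$. The expectation on the left is therefore at least $-\log2+\int_0^2\log|1-y|\,dy\ge-3$. This proves $\mu\le c_2e^D$. Finally, H\"older's inequality gives $\E[|u|(z-A)_+]\le\mu\,(\E[(z-A)_+])^{3/4}$, and~\eqref{eq:split} yields the last claim.
\end{proof}

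\noindent\textbf{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Below the quota, the customer either falsifies up to it or gives up the stake. Thus $U(x)=F-\min\{F,\beta(\Gamma-x)_+^2/2\}$. With $n=\sqrt{2rF}$ and $y=(a-\Gamma)/\sigma$,
\[
C(a)=F-\frac1r\log(1+Y(y)),\qquad Y(y)=\E_P\Big[\exp\Big(\frac12\min\{n^2,\rho(u-y)_+^2\}\Big)-1\Big].
\]
The function $Y$ is positive and decreasing. Let $\nu(y)$ be the mean of $u$ under the law whose density with respect to $P$ is proportional to the integrand. Differentiating the Gaussian density shows that $(\log Y)'=-\nu$, and that $(\log Y)''$ is the variance of this law minus $1$. With $p=Y/(1+Y)$, we obtain
\begin{equation}\label{eq:deriv}
C'(a)=\frac{p\nu}{r\sigma},\qquad C''(a)\le\frac{p}{r\sigma^2}\big(1-(1-p)\nu^2\big).
\end{equation}

\emph{Asymptotics.} Substitute $u=n\omega$ and $y=n\zeta$. The integrand vanishes for $\omega\le\zeta$. For $\omega>\zeta$, its product with $e^{-u^2/2}$ is at most $e^{n^2\Psi(\omega)/2}$, where
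\[
\Psi(\omega)=\min\{1,\rho(\omega-\zeta)^2\}-\omega^2 .
\]
The ratio of the two tends to one away from $\omega=\zeta$. Let $\omega^*=\zeta+\rho^{-1/2}$. The function $\Psi$ is convex on $[\zeta,\omega^*]$ and equals $1-\omega^2$ beyond $\omega^*$. Put $\zeta_0=1-\rho^{-1/2}$, which is positive because $\rho>1$. For $\zeta$ in a small closed interval around $\zeta_0$, we have $\Psi(\omega^*)=1-(\omega^*)^2>-\zeta^2=\Psi(\zeta)$. So $\omega^*$ is the unique maximizer, and Laplace's method gives, uniformly on that interval,
\begin{equation}\label{eq:laplace}
\frac{2}{n^2}\log Y(n\zeta)\to1-(\omega^*)^2,\qquad \frac{\nu(n\zeta)}{n}\to\omega^* .
\end{equation}
Under verification, the integrand is $(e^{n^2/2}-1)\mathbf 1\{u>y\}$, and~\eqref{eq:laplace} holds with $\omega^*=\zeta$ and $\zeta_0=1$. The rest of the proof covers both cases.

\emph{Choice of the quota.} By~\eqref{eq:laplace}, $p\nu$ tends to $\infty$ for $\zeta<\zeta_0$ and to $0$ for $\zeta>\zeta_0$. By continuity, there is $y_F\sim n\zeta_0$ at which $p\nu=r\sigma v$. Set $\Gamma(F)=v-\sigma y_F$, so that $C'(v)=v$. At $y_F$ we have $\nu\sim n$ and $p\sim r\sigma v/n$. Hence
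\[
k(F)=-\frac1r\log(1-p)\sim\frac{\sigma v}{n},\qquad \Pr(x<\Gamma(F))\le e^{-y_F^2/2}\le e^{-cF}.
\]

\emph{Global optimality.} Since $C\le F$ and $k(F)\to0$, every effort with $|a|>v+1$ is strictly worse than $v$ for large $F$. On $|a|\le v+1$, we have $\nu\sim n$ uniformly, and $p$ decreases in $a$. By~\eqref{eq:deriv}, the objective $C(a)-a^2/2$ is strictly increasing where $p\ge1/2$ and strictly concave where $p\le1/2$. Its stationary point $v$ is therefore the unique maximizer.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By Lemma~\ref{lem:tilt} and~\eqref{eq:lsi} with $\kappa=1-\rho$,
\[
D\ge\frac{(1-\rho)m^2}{2},\qquad J\ge(1-\rho)^2m^2 .
\]
For $\rho=1$ these bounds are trivial. Lemma~\ref{lem:tilt}(ii) now gives
\[
K\ge\frac{(1-\rho)m^2}{2r\rho}=\frac{(\gamma-\theta)a^2}{2},\qquad
\E[(R-x)^2]\ge\frac{\sigma^2(1-\rho)^2m^2}{\rho^2}=(\gamma-\theta)^2a^2 .
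\]
Since $\rho\le1$, the law $Q$ is log-concave, and Lemma~\ref{lem:mean}(ii) applies with $A=2$. If $D\le1$, then $m^2$ is at most a universal multiple of $D$. If $D>1$, then $\log(1+m^2)\le2D+\log(1+c_2^2)$. In both cases $rK\ge D\ge c_0\log(1+m^2)$ for a universal $c_0>0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Given the history before event $t$, the function $W_t$ is a nonnegative one-event contract to which the customer best responds. Let $K_t\ge0$ be its agency cost. By~\eqref{eq:C}, the conditional mean of $W_t$ is $W_{t-1}+a_t^2/2+K_t$. Summing over $t$, the loss $L=Tv^2/2-\E[\Pi]$ of any contract is
\begin{equation}\label{eq:sum}
L=W_0+\sum_{t=1}^T\E\Big[\frac{(a_t-v)^2}{2}+K_t\Big].
\end{equation}
This identity also holds under verification.

\emph{Proof of (i).} Equations~\eqref{eq:ell} and~\eqref{eq:sum} give $L_T\ge T\ell$. If $\rho\le1$, then $\ell>0$ by~\eqref{eq:ell} and the logarithmic bound in Theorem~\ref{thm:lower}. If $\rho>1$, then Lemma~\ref{lem:step} gives $\ell\le k(F)\to0$.

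It remains to show that $\limsup L_T/T\le\ell$. If $\ell=v^2/2$, the zero contract suffices. Otherwise, take a nearly optimal contract $B_1\ge-H$ for $\mathcal P_2$, with $W_0=0$ and positive profit. Its effort $a$ is nonzero, so $\E[B_1]=a^2/2+K>0$.

Open an account with balance $\sqrt T$. In each event that starts with a balance of at least $H$, add $B_1(R_t)$. Once the balance is below $H$, freeze it. Pay the final balance, which is nonnegative. By backward induction, $W_t$ equals the balance, and the one-event best response is optimal whenever the account is active. The balance is a random walk with positive drift until it is frozen. By the strong law of large numbers, the probability that it is ever frozen tends to zero as $T\to\infty$. The expected profit is thus $(1-o(1))T(va-\E[B_1])-\sqrt T$, as required.

\emph{Upper bounds in (ii) and (iii).} Let $\bar k(F)=\sup_{F'\ge F}k(F')$, so that $\bar k(F)\sim\sigma v/\sqrt{2rF}$. Define
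\[
S_t=T^{1/4}+\sum_{j=1}^t\Big(\frac{v^2}{2}+\bar k\Big(T^{1/4}+\frac{jv^2}{2}\Big)\Big),
\]
and set
\[
F_T=S_T,\qquad F_{t-1}=F_t-\frac{v^2}{2}-k(F_t),\qquad\Gamma_t=\Gamma(F_t).
\]
If $F_t\ge S_t$, then $k(F_t)\le\bar k(T^{1/4}+tv^2/2)$, so $F_{t-1}\ge S_{t-1}$. Thus $F_t\ge T^{1/4}$ for all $t$, and Lemma~\ref{lem:step} applies to every event when $T$ is large.

Under~\eqref{eq:quota}, backward induction gives $W_t=0$ after a miss and $W_t=F_t$ otherwise. Until she misses, the customer chooses $a_t=v$, and she reports $R_t=x_t$ whenever $x_t\ge\Gamma_t$. The probability that $x_t<\Gamma_t$ for some $t$ is at most $Te^{-cT^{1/4}}$. The expected benefit to the DRA is therefore $Tv^2-o(1)$, and the payment is at most
\[
S_T\le\frac{Tv^2}{2}+T^{1/4}+(1+o(1))\sum_{j=1}^T\frac{\sigma}{\sqrt{rj}}=\frac{Tv^2}{2}+(2+o(1))\sigma\sqrt{T/r}.
\]
Under verification, apply the quotas to $x_t$ and use the last sentence of Lemma~\ref{lem:step}.

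\emph{Lower bounds in (ii) and (iii).} It suffices to treat contracts with verification. Fix $\varepsilon\in(0,1)$. We claim that there is $H_\varepsilon>0$ such that every nonnegative one-event contract and every best response satisfy
\begin{equation}\label{eq:claim}
\frac{(a-v)^2}{2}+K\ge(1-\varepsilon)^3\frac{\sigma v}{n},\qquad\text{where } n=\sqrt{2r(C(a)+H_\varepsilon)}.
\end{equation}
Since $C(a)\ge0$, a large $H_\varepsilon$ makes $n$ uniformly large. The claim is then clear if $a<(1-\varepsilon)v$. It is also clear if $D\ge r\sigma v/n$, because $rK\ge D$. In the remaining case, Lemma~\ref{lem:tilt}(iv) allows us to apply Lemma~\ref{lem:mean}(i) with $A=1/\varepsilon$:
\[
(1-\varepsilon)r\sigma v\le m\le\frac{nD}{1-\varepsilon}+\Big(\frac{\sqrt{2D}}{\varepsilon}+\frac{D}{1-\varepsilon}+e^{-n}\Big).
\]
As $D<r\sigma v/n$, the term in parentheses is at most $\varepsilon(1-\varepsilon)r\sigma v$ for large $H_\varepsilon$. Hence $nD\ge(1-\varepsilon)^3r\sigma v$, which proves~\eqref{eq:claim}.

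Now take a contract for $T$ events. We may assume that $L\le3\sigma\sqrt{T/r}$. Write $a_j^2/2=v^2/2+v(a_j-v)+(a_j-v)^2/2$. Then~\eqref{eq:sum} and the Cauchy--Schwarz inequality give
\[
\E[C_t(a_t)]\le\E[W_t]=W_0+\sum_{j\le t}\E\Big[\frac{a_j^2}{2}+K_j\Big]\le\frac{tv^2}{2}+v\sqrt{2TL}+L=\frac{tv^2}{2}+O(T^{3/4}).
\]
Insert~\eqref{eq:claim} into~\eqref{eq:sum} and apply Jensen's inequality to obtain
\[
L\ge(1-\varepsilon)^3\sum_{t=1}^T\frac{\sigma}{\sqrt{r\,(t+O(T^{3/4}))}}=(1-\varepsilon)^3(2+o(1))\sigma\sqrt{T/r}.
\]
The error terms do not depend on the contract. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:cournot}}
\begin{proof}
First omit the floor in~\eqref{eq:cournot}. Put $g=\gamma+1/(2b)$ and $s=\theta/g$. As $b$ varies, $s$ ranges over $(0,\rho)$. Up to additive constants,
\[
U(x)=-\frac{(x-\lambda/2)^2}{2g},\qquad C(a)=-\frac{(a-\lambda/2)^2}{2(g-\theta)} .
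\]
Any given effort $a$ is thus the unique optimum for a suitable $\lambda$. The risk-adjusted law is $\mathcal N(m,1/(1-s))$ with $m=r\sigma a$. The computation in Lemma~\ref{lem:tilt}(ii) gives
\begin{equation}\label{eq:Ks}
rK=\frac{(1-s)m^2-s-\log(1-s)}{2}+\frac{(1-s)^2m^2+s^2}{2\rho}.
\end{equation}

The floor replaces $U$ by $\max\{U,-H\}$. As $H\to\infty$, the certainty equivalents are uniformly bounded above and decrease to $C$, locally uniformly by Dini's theorem. The optimal efforts therefore converge to $a$. The payment is $U+\gamma(U')^2/2$ almost everywhere, so the agency costs converge to~\eqref{eq:Ks} by dominated convergence. Hence $\ell^{\rm C}\le(a-v)^2/2+K$, with $K$ given by~\eqref{eq:Ks}, for every $a$ and every $s\in(0,\rho)$. In particular,
\begin{equation}\label{eq:ends}
\lim_{s\to0}K=\frac{(\gamma+\theta)a^2}{2},\qquad
\lim_{s\to\rho}K=\frac{(\gamma-\theta)a^2}{2}+\frac1{2r}\log\frac1{1-\rho}.
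\end{equation}

\emph{Proof of (i).} Let $s$ tend to $\min\{\rho,\,m^2/(1+m^2)\}$. We claim that in the limit
\[
K\le\frac{(\gamma-\theta)a^2}{2}+\frac{3}{2r}\log(1+m^2).
\]
If the minimum is $\rho$, this follows from~\eqref{eq:ends}, since $1/(1-\rho)\le1+m^2$. Otherwise, use $s^2/\rho\le s$ and $1/\rho=1+(1-\rho)/\rho$ in~\eqref{eq:Ks} to get
\[
rK\le\frac{(1-\rho)m^2}{2\rho}+(1-s)m^2+\frac12\log(1+m^2),
\]
and note that $(1-s)m^2=m^2/(1+m^2)\le\log(1+m^2)$. By Theorem~\ref{thm:lower}, this cost is at most $c_1=1+3/(2c_0)$ times that of any admissible contract in $\mathcal P_2$ with the same effort. Now apply~\eqref{eq:ell}.

\emph{Proof of (ii).} Insert Theorem~\ref{thm:lower} and the second limit in~\eqref{eq:ends} into~\eqref{eq:ell}, and minimize over $a$.

\emph{Proof of (iii).} The first limit in~\eqref{eq:ends} gives the upper bound. For the lower bound, we need only consider contracts with loss at most $v^2/2$. These have $|a|\le2v$ and $D\le rv^2/2$. For fixed $A>1$, Lemma~\ref{lem:mean}(ii) gives
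\[
\min\{2D,J\}\ge m^2/A^2-o(v^2),
\]
uniformly over such contracts. By Lemma~\ref{lem:tilt}(ii), $K\ge(\theta+\gamma)a^2/(2A^2)-o(v^2)$. Minimize over $a$ in~\eqref{eq:ell}, let $v\to0$, and then let $A\to1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:single}}
\begin{proof}
\emph{Upper bound.} Since $W_0\ge0$, we have $C(a)\ge a^2/2$. Jensen's inequality gives $\E_Q[mu-\log z]\le\log\E_P[e^{mu}]=m^2/2$. With Lemma~\ref{lem:tilt}(iv), this yields $rC(a)\ge\E_Q[\log z]\ge m^2/2$, that is, $C(a)\ge\theta a^2/2$. Finally, $K\ge(\gamma-\theta)_+a^2/2$ by Theorem~\ref{thm:lower} and $K\ge0$. Thus $\E[\Pi]=va-C(a)-K\le va-\chi a^2/2\le v^2/(2\chi)$.

\emph{The limit problem.} Define
\[
a_0=\frac1\chi,\quad f=\frac{\chi a_0^2}{2},\quad \bar\gamma=\max\{\gamma,\theta\},\quad
\bar s=\sqrt{2f/\bar\gamma},\quad \delta=\sqrt{2\gamma f},\quad d=(1+\bar\gamma-\theta)a_0-\bar\gamma\bar s .
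\]
Since $\chi\ge\bar\gamma$, we have $\bar s\ge a_0$, with equality if $\theta\ge1$. For small $\eta>0$, offer $F=v^2f$ and $\Gamma=v(d-\eta+\delta)$. Then $U(x)=v^2U_0(x/v-d+\eta)$, where
\[
U_0(y)=\max\Big\{0,\ f-\frac{(\delta-y)_+^2}{2\gamma}\Big\}.
\]
This function is bounded and Lipschitz. By Laplace's method, $C(v\alpha)/v^2\to G(\alpha-d+\eta)$ uniformly in $\alpha$, where
\[
G(w)=\min_y\Big\{U_0(y)+\frac{(y-w)^2}{2\theta}\Big\}.
\]
The minimand is convex if $\theta<\gamma$, and it is concave on $[0,\delta]$ if $\theta\ge\gamma$. Minimizing in each case gives
\[
G(w)=\begin{cases}
w_+^2/(2\theta),&w\le\theta\bar s,\\
f-(\bar\gamma\bar s-w)^2/(2(\bar\gamma-\theta)),&\theta\bar s<w<\bar\gamma\bar s,\\
f,&w\ge\bar\gamma\bar s.
\end{cases}
\]
The middle range is empty if $\theta\ge\gamma$.

We check that $a_0$ maximizes $\Phi(\alpha)=G(\alpha-d)-\alpha^2/2$.
\begin{itemize}
\item On $[d+\theta\bar s,\infty)$, the function $\Phi$ is concave. This range contains $a_0$, because $a_0-d-\theta\bar s=(\bar\gamma-\theta)(\bar s-a_0)$. If $\gamma>\theta$, then $\Phi'(a_0)=0$. Otherwise, $a_0$ is the left endpoint and $\Phi$ decreases. The maximum on this range is thus $\Phi(a_0)=(\theta-1)_+a_0^2/2\ge0$.
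\item On $(-\infty,d]$, we have $\Phi\le0$.
\item On $[d,d+\theta\bar s]$, the maximum is at an endpoint. Indeed, $\Phi$ is convex there if $\theta\le1$. If $\theta>1$, it is concave with zero left derivative at the right endpoint $a_0$.
\end{itemize}

With the shift $\eta$, the limit objective is $\Phi(\alpha+\eta)+\eta\alpha+\eta^2/2$. It has no maximizer below $a_0-\eta$. It has none above $a_0$, since $G'\le a_0$ to the right of $a_0-d$. By uniform convergence, we can let $\eta=\eta(v)\to0$ slowly enough that every optimal effort satisfies $a/v\to a_0$. The payment is at most $v^2f$, so the profit is at least $v^2(a_0-f-o(1))\sim v^2/(2\chi)$.

Finally, $x/v\to a_0$ in probability, and $a_0>d$. The customer falsifies up to the quota when $d-\eta<x/v<d-\eta+\delta$, and almost surely reports truthfully otherwise. By bounded convergence, $\E[R-x]/v\to(d+\delta-a_0)_+=(\gamma-\theta)_+a_0$.
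\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:many}}
\begin{proof}
By participation and Jensen's inequality, each customer has nonnegative expected net income. The expected profit from customer $i$ is therefore at most
\[
\frac{v^2}{2}-\frac{(a_i-v)^2}{2}-\frac{\beta_i}{2}\E[(R_i-x_i)^2].
\]
This proves the last assertion, and it shows that a loss on one customer cannot be recovered from another.

\emph{Necessity.} Suppose that customer $i$ violates the condition. The other reports $R_{-i}$ are then independent of $e_i$. She acts as if she faced the one-event contract
\[
\bar B(R)=-\frac1{r_i}\log\E\big[e^{-r_iB_i(R,R_{-i})}\big],
\]
which is bounded below. By Jensen's inequality, her expected payment is at least $\E[\bar B(R_i)]$. The loss on her is thus at least the value $\ell$ for her parameters, which is positive by Theorem~\ref{thm:main}(i).

\emph{Sufficiency.} Give each uncorrelated customer the contract of Lemma~\ref{lem:step}, less a constant that makes participation bind. Now fix a customer $i$ who is correlated with some $j$, and drop the index $i$. Let $\xi=\pm e_j/\sqrt{\Sigma_{jj}}$, with the sign chosen so that $e=\tau\xi+\tilde e$, where $\tau>0$ and $\tilde e$ is Gaussian and independent of $\xi$. Suppose for now that the DRA observes $\xi$.

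Fix $S>v$ and $\delta,H,M>0$. Define the event $\mathcal A=\{\xi>M\}$, and let $F$ solve $e^{rF}\Pr(\mathcal A)=\delta$. Up to a constant, pay
\[
\mathbf 1_{\mathcal A}\,\big(b(R-\tau M)-F\big),\qquad b(y)=H\tanh(Sy/H).
\]
Let $p(e)=\Pr(\mathcal A\mid e)$, which is increasing in $e$. The certainty equivalent of the effort $a$, before its cost, is $-r^{-1}\log Z(a)$, where
\begin{equation}\label{eq:Z}
Z(a)=\E\Big[\min_R\ e^{r\beta(R-a-e)^2/2}\Big(1-p(e)+p(e)\,e^{rF-rb(R-\tau M)}\Big)\Big].
\end{equation}

Let $U_b$ be the function~\eqref{eq:U} for the contract $b$. Minimizing the two terms in~\eqref{eq:Z} separately gives
\[
Z(a)\ge1-\Pr(\mathcal A)+\delta\,\E\big[e^{-rU_b(a+e-\tau M)}\mid\mathcal A\big].
\]
For an upper bound, let the customer report truthfully if $e<\tau M/2$, and best respond to $b(\cdot-\tau M)$ otherwise. Her falsification cost is then at most $2H$. The resulting value exceeds the lower bound by at most
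\[
\delta e^{rH}\Pr(e<\tau M/2\mid\mathcal A)+e^{2rH}\Pr(e\ge\tau M/2).
\]
As $M\to\infty$, the conditional law of $e-\tau M$ given $\mathcal A$ converges to that of $\tilde e$, so both terms vanish. Since $U_b$ is bounded and Lipschitz, $Z(a)\to1+\delta\E[e^{-rU_b(a+\tilde e)}]$ uniformly in $a$.

Next let $H\to\infty$. Then $U_b(y)\to Sy+\gamma S^2/2$ locally uniformly, and $|U_b(y)|\le S|y|+\gamma S^2/2$. Choose $\delta$ so that $\delta\E[e^{-rS(v+\tilde e)-r\gamma S^2/2}]=v/(S-v)$. The certainty equivalent then converges locally uniformly to
\[
C_S(a)=-\frac1r\log\Big(1+\frac{v}{S-v}\,e^{-rS(a-v)}\Big).
\]
This function is concave, with $C_S'(v)=v$ and $C_S(v)=r^{-1}\log(1-v/S)$. Since $Z\ge1-\Pr(\mathcal A)$, the optimal efforts stay bounded, and so they converge to $v$.

Choose the constant in the payment so that participation binds. For large $M$ we have $F>H$, so the payment never exceeds that constant. In the above limit, the profit from this customer is thus at least $v^2/2+r^{-1}\log(1-v/S)$. This tends to $v^2/2$ as $S\to\infty$.

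It remains to read the event $\mathcal A$ from the reports. The derivative in $R$ of $r^{-1}$ times the logarithm of the minimand in~\eqref{eq:Z} is
\[
\beta(R-a-e)-b'(R-\tau M)\,\frac{p(e)\,e^{rF-rb(R-\tau M)}}{1-p(e)+p(e)\,e^{rF-rb(R-\tau M)}} .
\]
It is strictly decreasing in $e$ and vanishes at a minimizer. Hence the optimal report is strictly increasing in $e$. Customer $j$ is also correlated with another customer, so she receives a contract of the same kind. Under her prescribed strategy, $\mathcal A$ therefore coincides with a threshold event for $R_j$. Use that event in the contract of customer $i$. When the others follow their prescribed strategies, each customer faces exactly the problem analyzed above, so these strategies form an equilibrium.
\end{proof}

\end{document}
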